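\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[The weighted loss for the BGK model through shocks]{The weighted $L^2$ loss for the BGK model controls the error through shocks, uniformly in the Knudsen number}
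\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A velocity-weighted $L^2$ residual loss is known to control the error of approximate solutions of the Bhatnagar--Gross--Krook (BGK) model, with a constant that is exponentially large in the inverse Knudsen number $1/\ep$. We prove that this loss remains reliable in the continuum regime, through the formation and interaction of shocks. For planar data of small total variation, any approximation with moments in a fixed compact set lies, locally in $L^1$, within $C\sqrt{\mathrm{loss}}+\omega(\ep)$ of the Maxwellian of the entropy solution of the full Euler system. Here $C$ is independent of $\ep$, $\omega(\ep)\to0$ as $\ep\to0$, and the power of the loss is optimal. No bound on the derivatives or on the variation of the approximation is assumed.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The BGK model \cite{BGK} describes a gas at all values of the Knudsen number $\ep$, from free flight to the continuum. As $\ep\to0$ its moments formally obey the compressible Euler system, whose solutions develop shocks. Physics-informed neural networks (PINNs) \cite{RPK} are now applied throughout this range, including to flows with shocks \cite{JMW,KSCL,Roohi}. Without a reference solution, the accuracy of such a computation is judged by the size of its loss.

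Ko, Son, Cho and Lee \cite{KSCL} showed that the usual $L^2$ loss cannot serve this purpose for the BGK model. They introduced a velocity-weighted loss $\cL$ and proved that $\|w(f-\tilde f)(t)\|_{L^2}^2\le C\cL(\tilde f)$, up to boundary terms, when the exact solution $f$ and the approximation $\tilde f$ have bounded, nondegenerate moments. Their argument gives a constant of size $e^{Ct/\ep}$. Yet their experiments show the largest gain at the smallest Knudsen number tested, both for smooth flows and for a Riemann problem. This leads to the following question:
\begin{center}
\textbf{Is the weighted loss still reliable when $\ep$ is small and the flow has shocks?}
\end{center}

The error estimates that we know do not reach this regime. Those of \cite{ACHY,WL} concern the Boltzmann equation near equilibrium or after linearization. The relative entropy estimate of Alves \cite{Alves} is uniform in $\ep$ for exact BGK solutions, but requires a smooth Euler flow. For PINNs based on Jin--Xin relaxation, the estimate of \cite{LTYZ} reaches the entropy solution only for scalar laws. Hydrodynamic limits with shocks are known for exact solutions of the Boltzmann equation, with prepared Riemann data \cite{CKK} and, by the recent work of Chen and Kim \cite{CK}, with general data of small variation near a Maxwellian. These proofs rest on uniform derivative or variation bounds, which a small $L^2$ residual does not provide. Stability of small $BV$ solutions under large perturbations is known among Euler solutions with strong traces \cite{CKrV,CFK}, and among inviscid limits of the barotropic Navier--Stokes system \cite{CKaV}. A limit of approximate BGK solutions is not known beforehand to have traces, or even to be a weak solution.

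We answer the question for planar flows of small total variation. If $U^E$ is the entropy solution of the Euler system, then Theorem~\ref{thm:main} gives
\[
\sup_{0\le t\le\cT}\int_{-R}^R\big\|w(\tilde f-\cM_{U^E})(t,x,\cdot)\big\|_{L^2_v}\,dx\le C\sqrt{\cL(\tilde f)}+\omega(\ep),\qquad \lim_{\ep\to0}\omega(\ep)=0,
\]
for every $\tilde f$ with moments in a given compact set. This set may be arbitrarily large, and the admissible total variation depends on it.

The proof follows the strategy of weighted relative entropy with shifts, due to Leger, Kang and Vasseur \cite{LV,KV}, and the front tracking with shifted shocks of Chen, Krupa and Vasseur \cite{CKrV}. The use of the shift dissipation to obtain a rate is as in \cite{CFK}. The main new step is the treatment of the kinetic shock layer. We apply the entropy to the family of Maxwellians emitted at all earlier times, in the spirit of Dafermos's history variable \cite{Daf}. All logarithms are then collision invariants, so the residual enters only through the five moments that the weight controls. Moreover, the dissipation of this entropy controls spatial oscillations directly.

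Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:limit} we show that the estimate of \cite{KSCL} cannot hold uniformly in $\ep$ near a shock, and that $\sqrt{\cL}$ is the best possible rate in $L^1$.
\item In Section~\ref{sec:layer} we prove an entropy inequality for large perturbations of weak BGK shock layers. For a single layer it yields an optimal error estimate valid for all $\ep>0$.
\item In Section~\ref{sec:bv} we prove the estimate displayed above. In particular, the loss selects the entropy solution although it contains no entropy penalty.
\end{itemize}

\section{Preliminaries}

\subsection{The BGK Model and the Euler System}
For $t\in[0,\cT]$, $x\in\R$ and $v\in\R^3$, we consider
\begin{equation}\label{eq:bgk}
\partial_tf+v_1\partial_xf=\ep^{-1}(\cM[f]-f),\qquad f(0)=f_0 .
\end{equation}
A state $U=(\rho,u,T)\in(0,\infty)\times\R^3\times(0,\infty)$ has pressure $P=\rho T$ and Maxwellian
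\[
\cM_U(v)=\rho(2\pi T)^{-3/2}e^{-|v-u|^2/2T}.
\]
The state $U_f$ is the one for which $\cM[f]:=\cM_{U_f}$ has the same integrals as $f$ against $1,v,|v|^2$. Linear combinations of these five functions are called collision invariants.

When $u_2=u_3=0$, the formal limit of \eqref{eq:bgk} is the Euler system of a monatomic gas. In the mass coordinate $dy=\rho\,dx-\rho u_1dt$ it reads
\begin{equation}\label{eq:euler}
\partial_t\rho^{-1}-\partial_yu_1=0,\qquad \partial_tu_1+\partial_yP=0,\qquad \partial_t\big(\tfrac32T+\tfrac12u_1^2\big)+\partial_y(Pu_1)=0 .
\end{equation}
A datum $U_0$ of small total variation has a unique entropy solution $U^E(t,x)$ of small total variation. In the mass coordinate, this solution is a trajectory of the $L^1$-Lipschitz semigroup $\mathcal S_t$ generated by \eqref{eq:euler} \cite{Bressan,BG,Wagner}.

\subsection{The Weighted PINN Loss}
We fix a weight $w(v)\ge1$ of at most polynomial growth such that
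\begin{equation}\label{eq:weight}
\int_{\R^3}(1+|v|^2)^2w^{-2}\,dv<\infty .
\end{equation}
This includes the polynomial weights of degree greater than $7/2$ proposed in \cite{KSCL}. On the line their loss is
\[
\cL(\tilde f)=\|w\,\mathrm{Res}(\tilde f)\|_{L^2_{t,x,v}}^2+\|w(\tilde f(0)-f_0)\|_{L^2_{x,v}}^2,
\qquad
\mathrm{Res}(\tilde f)=\partial_t\tilde f+v_1\partial_x\tilde f-\frac{\cM[\tilde f]-\tilde f}{\ep}.
\]
Derivatives are distributional, and we only consider functions of finite loss.

\begin{definition}[Ansatz Space]
For a compact set $K$ of states, $\cX_K$ consists of all $\tilde f$ with $w\tilde f\in C([0,\cT];L^2_{\rm loc}(\R_x;L^2_v))$ and $U_{\tilde f}\in K$ almost everywhere.
\end{definition}

This is the moment hypothesis of \cite{KSCL}. No sign condition is imposed. We measure errors by
\[
\|g\|_R=\int_{-R}^R\|wg(x,\cdot)\|_{L^2_v}\,dx .
\]
By \eqref{eq:weight}, this controls the $L^1(-R,R)$ norms of the mass, momentum and energy of $g$. Constants $c,C>0$ never depend on $\ep$ or on $\tilde f$.

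\section{Limitations of the Estimate at Fixed Knudsen Number}\label{sec:limit}

\subsection{Weak Shock Layers}
Equation \eqref{eq:bgk} is invariant under multiplication by positive constants, Galilean boosts, simultaneous dilation of $x$ and $v$, and reflection. We may therefore normalize a shock so that it faces right and its upstream Maxwellian is $\mu=\cM_{(1,0,1)}$.

Choose a basis $\psi=(\psi_0,\dots,\psi_4)$ of the collision invariants with $\int\psi_i\psi_j\mu\,dv=\delta_{ij}$ and $\int v_1\psi_i\psi_j\mu\,dv=\lambda_i\delta_{ij}$, where
\[
\psi_0=\frac{|v|^2+\sqrt{15}\,v_1}{\sqrt{30}},\qquad \lambda_0=\sqrt{5/3},\qquad \lambda_1=\lambda_2=\lambda_3=0,\qquad\lambda_4=-\lambda_0 .
\]
Every Maxwellian is of the form $M(W)=\mu e^{W\cdot\psi}$, with $W$ in an open half-space of $\R^5$. Put $\be=(1,0,0,0,0)$. The function $\chi=(v_1-\lambda_0)\psi_0$ satisfies
\begin{equation}\label{eq:constants}
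\int\chi\psi\mu\,dv=0,\qquad\int\chi^2\mu\,dv=1,\qquad\int\chi\psi_0^2\mu\,dv=\frac2b,\qquad b=\frac3{\sqrt2}.
\end{equation}
We parametrize weak shocks by their speed $\sigma=\lambda_0+\delta$, with $\delta>0$, and put $v_\sigma=v_1-\sigma$. The downstream state $W_-=b\delta\be+O(\delta^2)$ solves the Rankine--Hugoniot relations $\int v_\sigma\psi(M(W_-)-\mu)\,dv=0$. We write
\[
\av{G}=\int_0^\infty\!\!\int_{\R^3}e^{-s}G\,dv\,ds,\qquad p(\xi)=\tfrac14\operatorname{sech}^2(\xi/2),\qquad\varpi(\xi)=(1+\xi^2)^{-2}.
\]

\begin{lemma}[Shock Profile]\label{lem:profile}
For small $\delta$ there is $\bar W\in C^1(\R)$, with limits $W_-$ at $-\infty$ and $0$ at $+\infty$, such that $\bar m(x,s,v)=M(\bar W(x-sv_\sigma))(v)$ satisfies
\begin{equation}\label{eq:profile}
\av{v_\sigma\psi(\bar m-\mu)}=0,\qquad\av{\psi(\bar m-M(\bar W))}=0 .
\end{equation}
Moreover, for all $x,y\in\R$,
\begin{equation}\label{eq:profileest}
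|\bar W'(x-y)+b\delta^2p(\delta x)\be|\le C\delta^3(1+|y|)^5\varpi(\delta x).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app}. With $F_\delta=\int_0^\infty e^{-s}\bar m\,ds$, the function $f^\ep=F_\delta((x-\sigma t)/\ep,v)$ is an exact solution of \eqref{eq:bgk}.

\subsection{Example: A Shock with a Slightly Wrong Speed}

\begin{proposition}\label{prop:example}
Let $K$ be a compact neighborhood of $(1,0,1)$, let $\delta$ be small, and take $f_0=f^\ep(0)$ and $R>2\cT$. For all small $d,\ep>0$ there is $\tilde f\in\cX_K$ such that, with constants independent of $d$,
\[
\limsup_{\ep\to0}\cL(\tilde f)\le Cd^2,\qquad
\liminf_{\ep\to0}\min\big\{\|w(\tilde f-f^\ep)(\cT)\|_{L^2_{x,v}}^2,\ \|(\tilde f-f^\ep)(\cT)\|_R\big\}\ge cd .
\]
\end{proposition}
\begin{proof}
Let $V(x)$ equal $W_-(\delta)$ for $x\le-2$ and $W_-(\delta+d)$ for $x\ge-1$, and be affine in between. Set
\[
\tilde f=F_{\delta+d}\big((x-(\sigma+d)t)/\ep\big)+M(V(x))-M(W_-(\delta+d)).
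\]
The residual vanishes for $x>-1$. For $x<-1$, \eqref{eq:profileest} gives $\tilde f=M(V)+O(\ep^3|x|^{-3})$ and $\mathrm{Res}(\tilde f)=v_1\partial_xM(V)+O(\ep^2|x|^{-3})$ in the weighted $L^2_v$ norm. The initial term of the loss is $O(d^2+\ep)$. At time $\cT$ the two shocks are a distance $d\cT$ apart, which gives the lower bound.
\end{proof}

Thus no constant independent of $\ep$ bounds the squared $L^2$ error by $\cL$. A uniform estimate must allow the shocks to move.

\section{Stability Analysis of a Shock Layer}\label{sec:layer}

Fix a compact convex set $\mathcal W$ of Maxwellian parameters that contains those of $K$ and a neighborhood of $0$. Choose centered Gaussians with $\mu_*\le M(W)\le\mu^*$ for $W$ near $\mathcal W$. We take $\mu^*$ wide enough to absorb the polynomial factors in $v$ that multiply these Maxwellians below. We use
\begin{equation}\label{eq:pinsker}
h(A|B)=A\log(A/B)-A+B,\qquad|A-B|^2\le2\max(A,B)\,h(A|B).
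\end{equation}

\subsection{The Entropy of the History}
Let $\tilde f\in\cX_K$ and write $\cM[\tilde f]=M(W)$. Extend $W$ to $t<0$ with values in $\mathcal W$, and define
\[
m(t,x,s,v)=M\big(W(t-\ep s,x-\ep sv_1)\big)(v),\qquad g=\int_0^\infty e^{-s}m\,ds,\qquad S=\frac1\ep\int\psi(\tilde f-g)\,dv .
\]
Then $\partial_tg+v_1\partial_xg=(M(W)-g)/\ep$, and hence
\begin{equation}\label{eq:cons}
\partial_t\av{\psi m}+\partial_x\av{v_1\psi m}=S .
\end{equation}
Also $(\partial_t+v_1\partial_x+\ep^{-1})(\tilde f-g)=\mathrm{Res}(\tilde f)$. Put $\mathcal R=\|w(\tilde f-g)(0)\|_{L^2}+\|w\,\mathrm{Res}(\tilde f)\|_{L^2}$. Duhamel's formula, Young's convolution inequality and \eqref{eq:weight} give
\begin{equation}\label{eq:source}
\begin{gathered}
\|w(\tilde f-g)\|_{L^\infty_tL^2_{x,v}}+\ep\|S\|_{L^\infty_tL^2_x}+\|S\|_{L^1_tL^2_x}\le C\mathcal R,\\
\|S\|_{L^2((t_0,\cT)\times\R)}\le C\mathcal R\,(1+\ep^{-1/2}e^{-t_0/\ep}).
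\end{gathered}
\end{equation}

Let $\bar W$ be either the profile of Lemma~\ref{lem:profile} or a constant in $\mathcal W$. Given a Lipschitz curve $X(t)$, we evaluate $\bar W$ and $\bar m$ at $x'=(x-X(t))/\ep$ and set
\begin{equation}\label{eq:densities}
\begin{gathered}
Z=W-\bar W,\qquad H=h(m|\bar m),\qquad D=\av{h(m|\bar me^{Z\cdot\psi})},\\
\Upsilon=\av{(\bar m-M(\bar W))(e^{Z\cdot\psi}-1-Z\cdot\psi)},\qquad I=\av{(m-\bar m)\,\psi\cdot\bar W'(x'-sv_\sigma)}.
\end{gathered}
\end{equation}

\begin{lemma}[Entropy Identity]\label{lem:identity}
We have $|Z|\le C\av H^{1/2}+C\ep|S|$ and, in distributions,
\begin{equation}\label{eq:identity}
\partial_t\av H+\partial_x\av{v_1H}=\ep^{-1}\big(\Upsilon+(\dot X-\sigma)I-D\big)+Z\cdot S .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:profile}, $\int\psi(M(W)-M(\bar W))\,dv=\av{\psi(m-\bar m)}+\ep S$. With \eqref{eq:pinsker}, this bounds $Z$.

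The function $m$ is constant along the vector field $\ep(\partial_t+v_1\partial_x)+\partial_s$. The derivative of $H$ along this field is therefore $(\dot X-\sigma)(m-\bar m)\psi\cdot\bar W'(x'-sv_\sigma)$. Integrating by parts in $s$, we get
\[
\ep\big(\partial_t\av H+\partial_x\av{v_1H}\big)=(\dot X-\sigma)I+\int h(M(W)|M(\bar W))\,dv-\av H .
\]
Now
\begin{align*}
\av H&=D+Z\cdot\av{\psi m}-\av{\bar m(e^{Z\cdot\psi}-1)},\\
\int h(M(W)|M(\bar W))\,dv&=Z\cdot\av{\psi M(W)}-\av{M(\bar W)(e^{Z\cdot\psi}-1)} .
\end{align*}
Subtracting and using \eqref{eq:profile} proves \eqref{eq:identity}.
\end{proof}

\subsection{An Inequality for Large Perturbations}
In this subsection time is frozen and we write $x$ for $x'$. A \emph{configuration} is any pair of measurable functions $Z(x)$, $\tilde Z(s,x)$ with $\bar W+Z,\ \bar W+\tilde Z\in\mathcal W$. It determines
\[
m=M\big(\bar W(x-sv_\sigma)+\tilde Z(s,x-sv_\sigma)\big),\qquad\Delta=\psi\cdot\big(\tilde Z(s,x-sv_\sigma)-Z(x)\big),
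\]
and the quantities \eqref{eq:densities}. The history of $\tilde f$ at a given time is of this form. Observe that
\begin{equation}\label{eq:D}
D=\tfrac12\av{\tilde\mu\Delta^2},\qquad\tilde\mu=2\int_0^1\tau\,\bar m\,e^{Z\cdot\psi+\tau\Delta}\,d\tau\in[\mu_*,\mu^*].
\end{equation}
Write $Z\cdot\psi=\alpha+\beta\cdot(v,|v|^2)$ with $\beta\in\R^4$. Put $z=\sqrt{30}\,\beta_4$ and $Z^\perp=(Z_1,\dots,Z_4)$, so that $|Z-z\be|\le C|Z^\perp|$.

\begin{lemma}[Coercivity]\label{lem:korn}
If the configuration has bounded support in $x$, then
\[
\int\av{\mu^*\Delta^2}\,dx+\int\min(1,k^2)|\hat\beta(k)|^2\,dk\le C\int\av{\mu_*\Delta^2}\,dx .
\]
\end{lemma}
\begin{proof}
Take the Fourier transform in $x$ and fix $k$. Let $\mathsf P$ be the orthogonal projection of $L^2(\mu_*dv)$ onto the collision invariants, and put
\[
\Xi=(1-\mathsf P)(e^{iskv_1}\psi\cdot\hat Z),\qquad n^2=\min(1,k^2)|\hat\beta|^2+\min(1,k^4)|\hat\alpha|^2 .
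\]
For each $s$, the function $e^{iskv_1}\hat\Delta$ is a collision invariant minus $\Xi$, and these two parts are orthogonal. All norms on the collision invariants are equivalent. It thus suffices to prove $cn^2\le\av{\mu_*|\Xi|^2}$ and $\av{\mu^*|\Xi|^2}\le Cn^2$.

For $|k|\le1$, Taylor's formula gives, in $L^2(e^{-s}\mu^*)$,
\[
\Xi=iks(1-\mathsf P)\big(v_1\hat\beta\cdot(v,|v|^2)\big)-\tfrac12k^2s^2\hat\alpha\,(1-\mathsf P)v_1^2+O(|k|n).
\]
The functions $v_1^2,v_1v_2,v_1v_3,v_1|v|^2$ are linearly independent modulo collision invariants, and $s,s^2$ are linearly independent. This proves both bounds for $|k|\le k_0$, with $k_0$ small. For $|k|\ge k_0$ the upper bound is immediate. The form $\hat Z\mapsto\av{\mu_*|\Xi|^2}$ is continuous in $k$. It is positive definite for $k\ne0$, since $e^{iskv_1}$ times a nonzero polynomial is not a polynomial. By the Riemann--Lebesgue lemma it tends to $\int\mu_*|\psi\cdot\hat Z|^2dv$ as $|k|\to\infty$. The lower bound follows.
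\end{proof}

The next lemma is a form of the nonlinear Poincar\'e inequality of Kang and Vasseur \cite{KV}. We derive it from Beckner's inequality \cite{Beckner} on $\mathbb S^2$ with normalized measure,
\[
\|G\|_{L^4}^2\le\|G\|_{L^2}^2+\|\nabla G\|_{L^2}^2 .
\]
Taking $\tanh(\xi/2)$ as the height identifies functions of $\xi$ with zonal functions on $\mathbb S^2$. The measure becomes $p\,d\xi$, and the Dirichlet integral becomes $\int|G'|^2d\xi$.

\begin{lemma}\label{lem:poincare}
Let $\kappa\ge0$, $V\in L^2(p)$, $V'\in L^2(\R)$ and $2\int pV+\kappa\int pV^2=0$. Then
\[
\int p\big(V^2+\tfrac23\kappa V^3\big)\,d\xi\le\tfrac23\int|V'|^2d\xi .
\]
\end{lemma}
\begin{proof}
For $\kappa=0$, use that the first nonzero eigenvalue on $\mathbb S^2$ is $2$. For $\kappa>0$, the function $G=1+\kappa V$ has $\|G\|_{L^2}=1$, and
\[
1+\tfrac32\kappa^2\int p\big(V^2+\tfrac23\kappa V^3\big)=\int pG^3\le\|G\|_{L^2}\|G\|_{L^4}^2\le1+\kappa^2\int|V'|^2 .\qedhere
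\]
\end{proof}

For a large parameter $\Lambda$, we set
\begin{gather*}
q=p+\delta^{1/2}\varpi,\qquad a(x)=1+\Lambda\delta\int_{-\infty}^{\delta x}q\,d\xi,\qquad\Gamma=\Lambda^{1/2}/\delta,\\
\cN=\int a'\av H\,dx,\qquad Y=\int aI\,dx-\cN,\qquad\cB=\int\big(a'\av{v_\sigma H}+a\Upsilon\big)\,dx .
\end{gather*}

\begin{proposition}\label{prop:key}
There is $\Lambda_0$, depending only on $\mathcal W$, such that for $\Lambda\ge\Lambda_0$, $0<\delta\le\Lambda^{-10}$ and $L\ge2\delta^{-2}$, every configuration satisfies
\begin{equation}\label{eq:key}
\cB+\Lambda^{-2}\cN\le\Gamma Y^2+\int_{-L}^LD\,dx+\frac{C_\delta}L .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: localization.} Let $\mu^\flat=\tilde\mu$ where both $|x|$ and $|x-sv_\sigma|$ are at most $\delta^{-2}$, and $\mu^\flat=\mu_*$ elsewhere. Put $\cD=\frac12\int\av{\mu^\flat\Delta^2}dx$. It suffices to prove, for configurations of bounded support, that
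\begin{equation}\label{eq:key2}
\cB+\Lambda^{-2}\cN\le\Gamma Y^2+\tfrac34\cD .
\end{equation}
Indeed, multiply a general configuration by a cutoff $0\le\varphi\le1$ that is supported in $[-L,L]$, equals $1$ on $[-L/2,L/2]$, and has $|\varphi'|\le4/L$. By convexity of $\mathcal W$ this gives a configuration, and it has the same $\mu^\flat$. By \eqref{eq:profileest}, the bounded quantities $\cB,\cN,Y$ change by at most $C_\delta/L$. The new $\Delta$ is
\[
\varphi(x)\Delta+\big(\varphi(x-sv_\sigma)-\varphi(x)\big)\,\psi\cdot\tilde Z(s,x-sv_\sigma).
\]
Since $\frac34(A+B)^2\le A^2+3B^2$, the new $\frac34\cD$ is at most $\int_{-L}^LD\,dx+C/L$.

Suppose that \eqref{eq:key2} fails along a sequence with $\Lambda\to\infty$ and $\delta\le\Lambda^{-10}$. We pass to subsequences without comment.

\emph{Step 2: expansions.} Let
\[
\eta(Z)=\int h(M(Z)|\mu)\,dv,\qquad\Phi(Z)=\int(v_1-\lambda_0)h(M(Z)|\mu)\,dv .
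\]
On the compact range of $Z$ we have $\eta\ge c|Z|^2$, $\eta=\frac12|Z|^2+O(|Z|^3)$, and
\begin{equation}\label{eq:flux}
\Phi(Z)\le-c|Z^\perp|^2+\tfrac2{3b}z^3+C|\beta|^4 .
\end{equation}
For small $Z$, \eqref{eq:flux} follows from Young's inequality and the expansion
\[
\Phi=\tfrac12\sum_j(\lambda_j-\lambda_0)Z_j^2+\tfrac2{3b}z^3+O(|Z^\perp|z^2+|Z^\perp|^3+z^4).
\]
When $\beta=0$ we have $\Phi=-\lambda_0h(e^\alpha|1)$. So, after decreasing $c$, continuity gives \eqref{eq:flux} when $Z$ is not small and $\beta$ is small. When $\beta$ is not small, it suffices to increase $C$.

Taylor's formula also gives
\begin{align*}
(1+|v|)\,|H-h(M(Z)|\mu)|&\le C\mu^*(\delta|Z|^2+|Z||\Delta|+\Delta^2),\\
(1+|v|)^7|m-\bar m-\mu Z\cdot\psi|&\le C\mu^*(\delta|Z|+|Z|^2+|\Delta|).
\end{align*}
Finally, by \eqref{eq:constants} and \eqref{eq:profileest}, with $p$ and $\varpi$ evaluated at $\delta x$,
\begin{align*}
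\Upsilon&=-\Big\langle\int_0^s\!\!\int_0^1(1-\tau)\,v_\sigma\psi\cdot\bar W'(x-s'v_\sigma)\,(Z\cdot\psi)^2M\big(\bar W(x-s'v_\sigma)+\tau Z\big)\,d\tau\,ds'\Big\rangle\\
&=\delta^2pz^2+O\big(\delta^2p(|Z||Z^\perp|+|Z|^3)+\delta^3\varpi|Z|^2\big).
\end{align*}

From now on spatial integrals are taken in $\xi=\delta x$, and $\|\cdot\|$ is the norm of $L^2(q\,d\xi)$. Let $r=\|Z\|$. If $r=0$, the expansions and Lemma~\ref{lem:korn} give $\cB+\cN\le C\Lambda\delta^2\cD$, and \eqref{eq:key2} holds. Hence $r>0$, and we put
\[
\Omega=\frac Zr,\qquad B=\frac\beta r,\qquad\zeta=\frac zr,\qquad d=\frac{\cD}{\delta r^2},\qquad\kappa=\frac{\Lambda r}b,\qquad\mathsf y=-\frac Y{b\delta r}.
\]
Lemma~\ref{lem:korn} gives $\int\av{\mu^*\Delta^2}\le C\delta^2r^2d$. We have $a'dx=\Lambda\delta q\,d\xi$, $\Lambda\delta\le\delta^{1/2}$ and $\delta\varpi\le\delta^{1/2}q$. The expansions therefore yield
\begin{equation}\label{eq:Y}
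\mathsf y=\int p\,\Omega_0+\kappa\int q\,\frac{\eta(Z)}{r^2}+O\big(r+\delta^{1/2}(1+d)\big).
\end{equation}
In the same way, the failure of \eqref{eq:key2}, divided by $\delta r^2$, implies
\begin{equation}\label{eq:fail}
\begin{split}
\tfrac34d+b^2\Lambda^{1/2}\mathsf y^2+c\Lambda\|\Omega^\perp\|^2\le{}&\int p\zeta^2+\kappa\int q\big(\tfrac23\zeta^3+Cr|B|^4\big)\\
&+C\|\Omega^\perp\|+Cr\int p|\Omega|^3+C\Lambda^{-1}+C\delta^{1/2}(1+d).
\end{split}
\end{equation}
Since $\|\Omega\|=1$ and $r|\Omega|\le C$, we first obtain $d\le C\Lambda$. In particular $\delta^{1/2}(1+d)\le C\Lambda^{-4}$.

\emph{Step 3: compactness.} Let $B^\circ$ and $\zeta^\circ$ be the averages of $B$ and $\zeta$ over $[\xi,\xi+\delta]$. By Lemma~\ref{lem:korn},
\[
\int|\partial_\xi B^\circ|^2\le Cd,\qquad\int|B-B^\circ|^2\le C\delta^2d .
\]
Thus $\|B^\circ\|\le C$ and $|B^\circ(\xi)|^2\le C(1+d)(1+|\xi|)$, so that $\int(q-p)|B^\circ|^2\le C\Lambda^{-4}$. Also $\kappa(|B|+|B^\circ|)\le C\Lambda$. Consequently, replacing $(q,\zeta,B)$ by $(p,\zeta^\circ,B^\circ)$ in the second integral of \eqref{eq:fail} changes the right side by $o(1)$.

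Ladyzhenskaya's inequality on $\mathbb S^2$ gives $\int p|B^\circ|^4\le C(1+d)$, and hence $\int p|B^\circ|^3\le C(1+d)^{1/2}$. Since $r|B^\circ|\le C$, the right side of \eqref{eq:fail} is at most $C+C\kappa(1+d)^{1/2}$. Therefore
\[
d+\Lambda^{1/2}\mathsf y^2+\Lambda\|\Omega^\perp\|^2\le C(1+\kappa^2).
\]
On the other hand, \eqref{eq:Y} gives $\mathsf y\ge c\kappa-C$. Hence $\kappa$ and $d$ are bounded, while $r$, $\mathsf y$ and $\|\Omega^\perp\|$ tend to zero.

We may assume that $\kappa\to\kappa_\infty$, $d\to d_\infty$ and, by Rellich's theorem on $\mathbb S^2$, $\zeta^\circ\to V$ in $L^3(p)$ with $V'\in L^2$. Since $\|\Omega-\zeta^\circ\be\|\to0$, we have $\int pV^2=1$ and
\[
r\int q|\Omega|^3\le C\|\Omega-\zeta^\circ\be\|^2+C\int(q-p)|\zeta^\circ|^2+Cr\int p|\zeta^\circ|^3\to0 .
\]
Passing to the limit in \eqref{eq:Y} and \eqref{eq:fail}, we find
\begin{equation}\label{eq:limit}
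2\int pV+\kappa_\infty\int pV^2=0,\qquad\tfrac34d_\infty\le\int p\big(V^2+\tfrac23\kappa_\infty V^3\big).
\end{equation}

\emph{Step 4: the dissipation.} We claim that $d_\infty\ge\int|V'|^2$. Put $\Theta=\Delta/(\delta r)$, so that $\int\av{\mu^\flat\Theta^2}=2d$ and $\int\av{\mu^*\Theta^2}\le C$. For $\varphi\in C_c^\infty(\R)$, let $G=s\chi(v)\varphi(\xi-\delta sv_\sigma)$. Then $\int\av{\mu G^2}=2\|\varphi\|_{L^2}^2$.

The part of $\Theta$ containing $\tilde Z$ contributes nothing to $\int\av{\mu G\Theta}$, as one sees by translating $\xi$ and using $\int\chi\psi\mu\,dv=0$. By the same orthogonality and \eqref{eq:constants},
\[
\int\av{\mu G\Theta}=-\int\Omega\cdot\Big\langle\mu s\chi\psi\,\frac{\varphi(\xi-\delta sv_\sigma)-\varphi(\xi)}\delta\Big\rangle\longrightarrow2\int V\varphi' .
\]
Here the Taylor remainder is $O(\delta\int\varpi|\Omega|)=O(\delta^{1/2})$. Since $Z$ and $\Delta$ tend to zero almost everywhere, $\mu^\flat\to\mu$ almost everywhere. Also $G$ converges in $L^2(e^{-s}\mu)$. Dominated convergence and the bound on $\Theta$ thus allow us to replace $\mu$ by $(\mu\mu^\flat)^{1/2}$ on the left. The Cauchy--Schwarz inequality gives $|\int V\varphi'|\le d_\infty^{1/2}\|\varphi\|_{L^2}$, which is the claim.

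By \eqref{eq:limit} and Lemma~\ref{lem:poincare}, $\frac34\int|V'|^2\le\frac23\int|V'|^2$. So $V$ is constant, and the constraints force $V=-1$ and $\kappa_\infty=2$. Then \eqref{eq:limit} gives $0\le\frac34d_\infty\le-\frac13$, a contradiction.
\end{proof}

\subsection{The Estimate for a Single Shock}
For a given $\tilde f$, the number $Y=Y(t,X)$ is measurable in $t$, continuous in $X$ and bounded by $C\Lambda\delta$. By Carath\'eodory's theorem, the equation
\begin{equation}\label{eq:shift}
\dot X=\sigma-2\Gamma Y(t,X)
\end{equation}
has a Lipschitz solution from any initial point. Along it, \eqref{eq:key} becomes
\begin{equation}\label{eq:negative}
\cB+(\dot X-\sigma)Y-\int_{-L}^LD\,dx'\le-\Gamma Y^2-\Lambda^{-2}\cN+\frac{C_\delta}L .
\end{equation}

\begin{theorem}[Stability of a Shock Layer]\label{thm:shock}
Let $\delta$ be small depending on $K$, and let $f_0=f^\ep(0)$. For every $\ep>0$ and $\tilde f\in\cX_K$ there is a Lipschitz curve with $X(0)=0$ such that
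\[
\sup_{t\le\cT}\Big\|w\Big(\tilde f(t)-F_\delta\Big(\frac{\cdot-X(t)}\ep\Big)\Big)\Big\|_{L^2_{x,v}}^2+\delta\int_0^\cT|\dot X-\sigma|^2dt\le C\cL(\tilde f),
\]
where $C=C(K,w,\cT)$. In particular, $\sup_t\|w(\tilde f-f^\ep)(t)\|_{L^2_{x,v}}^2\le C(\cL(\tilde f)+\cL(\tilde f)^{1/2})$.
\end{theorem}
\begin{proof}
Extend $W$ to $t<0$ by $\bar W((x-\sigma t)/\ep)$. Then $g(0)=f_0$ and $\mathcal R^2\le2\cL$. The bounded function $n=|W-\bar W((x-\sigma t)/\ep)|$ vanishes for $t<0$ and satisfies
\[
n(t,x)\le C\av{\mu^*n(t-\ep s,x-\ep sv_1)}+C\ep|S(t,x)|.
\]
Iterating this Volterra inequality shows that $n\in L^\infty_tL^2_x$. We may therefore integrate \eqref{eq:identity} against $a(x')$ over the whole line.

Take $\Lambda=\Lambda_0$, define $X$ by \eqref{eq:shift}, and let $E=\int a(x')\av H\,dx$. We use $a\ge1$, \eqref{eq:negative} with $L\to\infty$, and the bound on $Z$ in Lemma~\ref{lem:identity}, to get
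\[
\dot E+\Gamma Y^2\le C(E^{1/2}+\mathcal R)\|S(t)\|_{L^2},\qquad E(0)=0 .
\]
By \eqref{eq:source}, $\sup E+\int\Gamma Y^2dt\le C\mathcal R^2$. The first estimate now follows from \eqref{eq:pinsker} and \eqref{eq:source}. For the second, note that $\bar W$ has variation $O(\delta)$. The squared distance between the two translates of the layer is thus at most $C\delta^2|X(t)-\sigma t|\le C\cL^{1/2}$.
\end{proof}

\section{Stability Analysis for Flows of Small Total Variation}\label{sec:bv}

Let $U_0:\R\to K$ have bounded variation and $u_2=u_3=0$, and let it be constant on each of the half-lines $x<-R$ and $x>R$. We take $f_0=\cM_{U_0}$. We will first let $\ep\to0$ and then compare the limit with a piecewise constant flow. Proposition~\ref{prop:key} replaces the strong trace assumption of \cite{CKrV,CFK}.

\subsection{The Limit of a Sequence of Approximations}\label{sub:seq}
Fix $0<\ell\le2$. Let $\ep_n\to0$, and let $\tilde f_n\in\cX_K$ have loss at most $\ell^2$ at Knudsen number $\ep_n$. Extend $U_n=U_{\tilde f_n}$ by $U_0$ to $t<0$. Then $\|w(g_n(0)-f_0)\|_{L^2}\to0$, so $\mathcal R_n\le2\ell$ for large $n$.

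Pass to a subsequence along which $G(U_n)$ has a weak-$*$ limit $[G]$ for every continuous $G$. By \eqref{eq:source}, we may also assume the following on $(0,\cT)\times\R$. The mass source $\ep_n^{-1}\int(\tilde f_n-g_n)dv$ converges weakly in $L^2_{\rm loc}$ to some $S^\rho$ with $\|S^\rho\|_{L^2}\le C\ell$. The densities $|S_n|^2$ converge weakly to a measure $\mathfrak e$ of mass at most $C\ell^2$.

For a state $V$ in a fixed compact neighborhood of $K$, define
\[
(\cH_V,\cG_V)(U)=T_V\int(1,v_1)\,h(\cM_U|\cM_V)\,dv .
\]
The factor $T_V$ is the known weight for contacts and rarefactions \cite{CFL,SV}. We have $\cH_V\simeq|U-V|^2$ and $|\cG_V|\le C\cH_V$. With $\tau=1/\rho$ and $\mathsf s=\log(\tau T^{3/2})$, Gaussian integration gives
\begin{equation}\label{eq:ballistic}
\begin{gathered}
\tau\cH_V=\tfrac12|u-u_V|^2+\tfrac32(T-T_V)+P_V(\tau-\tau_V)-T_V(\mathsf s-\mathsf s_V),\\
\cG_V-u_1\cH_V=(P-P_V)(u_1-u_{V,1}).
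\end{gathered}
\end{equation}

\begin{lemma}\label{lem:limit}
We have $\av{(1+|v|)^3|m_n-\cM_{U_n}|}\to0$ in $L^1_{\rm loc}$, and
\begin{gather}
\partial_t[\rho]+\partial_x[\rho u_1]=S^\rho,\qquad\partial_t[\cH_V]+\partial_x[\cG_V]\le C[\cH_V]+C\mathfrak e,\label{eq:mv}\\
[\rho][\cG_V]-[\rho u_1][\cH_V]=[\rho(P-P_V)(u_1-u_{V,1})].\label{eq:divcurl}
\end{gather}
Moreover, let $\Psi(x)$ be a step function with values near $K$, and let $\varphi\in C^1_c(\R;[0,1])$ vanish near its jumps. Then $E_n(t)=\int\varphi\av{h(m_n|\cM_\Psi)}dx$ satisfies
\begin{equation}\label{eq:short}
E_n(t)\le2E_n(t')+C_\varphi(t-t')+C\ell^2\qquad(0\le t'\le t\le\cT).
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{eq:identity} with a constant reference state. Then $\Upsilon=I=0$ and $D_n=\av{h(m_n|\cM_{U_n})}$. Since $\av H$ and $\av{v_1H}$ are bounded, $D_n/\ep_n$ is bounded in $L^1_{\rm loc}$. The first claim follows from \eqref{eq:pinsker}. As
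\[
|h(m_n|\cM_V)-h(\cM_{U_n}|\cM_V)|\le C(1+|v|^2)|m_n-\cM_{U_n}|,
\]
we can pass to the limit in \eqref{eq:cons} and \eqref{eq:identity}. Using $Z\cdot S\le|Z|^2+|S|^2$, we obtain \eqref{eq:mv}.

The fields $\av{(1,v_1)m_n}$ and $\av{(1,v_1)H}$ are bounded in $L^\infty$, and their divergences are bounded in $L^1_{\rm loc}$. By the Murat--Tartar div--curl lemma \cite{Tartar}, their determinant converges weakly to the determinant of their limits. With \eqref{eq:ballistic}, this is \eqref{eq:divcurl}.

Finally, Lemma~\ref{lem:identity} gives $\dot E_n\le C_\varphi+C(E_n^{1/2}+\ell)\|S_n(t)\|_{L^2}$. Integration and \eqref{eq:source} yield \eqref{eq:short}.
\end{proof}

Put $\fd(t,x)=\int_0^xS^\rho\,dx$, so that $|\fd(t,x)-\fd(t,x_1)|\le|x-x_1|^{1/2}\|S^\rho(t)\|_{L^2}$. Define the mass coordinate $\fm$ by
\[
\partial_x\fm=[\rho],\qquad\partial_t\fm=\fd-[\rho u_1],\qquad\fm(0,0)=0 .
\]
It is continuous up to $t=0$ and uniformly bi-Lipschitz in $x$. We say that a curve $X$ has \emph{mass flux} $J$ if $y(t)=\fm(t,X(t))$ is absolutely continuous and
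\begin{equation}\label{eq:massflux}
\dot y=J+\fd(t,X(t)).
\end{equation}
By Carath\'eodory's theorem, a curve with any prescribed constant mass flux starts from every point.

\subsection{Entropy Production at Single Fronts}
A \emph{front} is a jump from $V_l$ to $V_r$ with strength $|\varsigma|\simeq|V_r-V_l|$. It is a shock or a rarefaction of family $1$ or $3$, a contact, or an arbitrary jump, which is called non-physical. Let $\Psi$ take the values $V_l,V_r$ on the two sides of a curve $X$, and let $A$ be a weight that is constant on each side. We say that the front has \emph{production} $\Pi(t)$ if
\begin{equation}\label{eq:production}
\partial_t(A[\cH_\Psi])+\partial_x(A[\cG_\Psi])\le C[\cH_\Psi]+C\mathfrak e+\Pi(t)\,\delta_{x=X(t)} .
\end{equation}
Below, the upper sign refers to family $3$ and the lower sign to family $1$.

\begin{lemma}\label{lem:fronts}
There are $A_0,c,C>0$, depending only on $K$, such that the following holds for all sufficiently weak fronts.
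\begin{enumerate}
\item For a shock, from every point there starts a curve whose mass flux satisfies $c\le\pm J\le C$, and on which $\Pi=-c|\varsigma|(J-J_0)^2$. Here $J_0$ is the speed of the shock in \eqref{eq:euler}, and $A$ equals $1$ downstream and $e^{A_0|\varsigma|}$ upstream.
\item Let $A=1$ and let $X$ have constant mass flux $J$. For a contact with $J=0$, we have $\Pi=0$. For a rarefaction with $J=\pm(5\rho_rP_r/3)^{1/2}$, we have $\Pi=C\varsigma^2$. For a non-physical front, we have $\Pi=C(1+|J|)|\varsigma|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Normalize the shock as in Section~\ref{sec:limit}. The normalizations range over a compact family, so a single set $\mathcal W$ serves for all shocks, and $|S_n|$ changes by a bounded factor. We have $\delta\simeq|\varsigma|$ and $J_0=\sigma$. For bounded $\Lambda$ and $\delta\to0$,
\[
\log\big(a(+\infty)T_l/T_r\big)=\Lambda\delta(1+o(1))+O(\delta),
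\]
where the last term is independent of $\Lambda$. If $A_0$ is large and the shock is weak, we can thus choose $\Lambda\simeq A_0$, admissible in Proposition~\ref{prop:key}, so that this logarithm equals $A_0|\varsigma|$.

Let $X_n$ solve \eqref{eq:shift} for $\tilde f_n$ from the given point. Since $|\dot X_n|\le C\Lambda^{3/2}$, a subsequence converges uniformly to a Lipschitz curve $X$. Put
\[
a_1=\frac{a-1}{a(+\infty)-1},\qquad N_n^2=\int a_1'\av H\,dx',\qquad J_n=\int a_1'\av{(\dot X_n-v_1)m_n}\,dx' .
\]
By \eqref{eq:profile}, $\av{v_\sigma\bar m}=-\sigma$. Hence \eqref{eq:pinsker} gives
\[
J_n=\sigma+(\dot X_n-\sigma)\varrho_n+O(N_n),\qquad\varrho_n=\int a_1'\av{m_n}\,dx'\in[c,C].
\]
From \eqref{eq:profileest} and \eqref{eq:pinsker} we also get $Y\le C\delta N_n-\Lambda\delta N_n^2$. So, with constants independent of $\Lambda$,
\[
J_n\ge\sigma+c\Lambda^{3/2}N_n^2-C\Lambda^{1/2}N_n\ge\sigma-C\Lambda^{-1/2}\ge1
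\]
if $A_0$ is large. With $A_0$ now fixed, we also have $J_n\le C$ and
\begin{equation}\label{eq:J}
c\delta(J_n-\sigma)^2\le\Gamma Y^2+\Lambda^{-2}\cN .
\end{equation}
Let $J$ be a weak-$*$ limit of $J_n$. Multiplying the mass equation in \eqref{eq:cons} by $a_1(x')$ and passing to the limit gives
\[
\partial_t(\mathbf 1_{x>X}[\rho])+\partial_x(\mathbf 1_{x>X}[\rho u_1])=\mathbf 1_{x>X}S^\rho-J\delta_{x=X}.
\]
Equality of the mixed derivatives of $(\fm-y(t))_+$ gives the same identity with $\dot y-\fd(t,X)$ in place of $J$. Thus $J$ is the mass flux of $X$.

Now test \eqref{eq:identity} with $a(x')\varphi(t,x)$, where $\varphi\ge0$ is smooth and compactly supported. Bound $-aD$ above by $-D\mathbf 1_{|x'|\le L}$. In this term and in the integrands of $\cB$ and $Y$, replace $\varphi(t,x)$ by $\varphi(t,X_n(t))$. The error is at most $C_{\delta,L,\varphi}\ep_n$, because $D$ is bounded and the other integrands are bounded by $C_\delta\varpi(\delta x')$. By \eqref{eq:negative} and \eqref{eq:J},
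\begin{align*}
-\iint a\big(\av H\partial_t\varphi+\av{v_1H}\partial_x\varphi\big)\le{}&\int\varphi(t,X_n)\Big(\frac{C_\delta}L-c\delta(J_n-\sigma)^2\Big)dt\\
&+C\iint\varphi\,(|Z|^2+|S_n|^2)+o(1).
\end{align*}
Off the curve $X$, the functions $\bar m$ and $a$ converge to their end values. Let $n\to\infty$, using Lemma~\ref{lem:limit} and weak lower semicontinuity, and then let $L\to\infty$. After multiplication by $T_l$, the result is \eqref{eq:production}.

(2) Let $\varphi_j$ be smooth increasing approximations of the Heaviside function. Multiply the inequalities \eqref{eq:mv} for $V_r$ and $V_l$ by $\varphi_j(\fm-y(t))$ and $1-\varphi_j(\fm-y(t))$, and add. This is justified by mollification, since the multipliers are continuous and in $H^1_{\rm loc}$. By \eqref{eq:divcurl}, the derivatives of the multipliers produce the term
\[
\varphi_j'\,\Big\{[\rho(\mathcal J_{V_r}-\mathcal J_{V_l})]+\big(\fd(t,x)-\fd(t,X)\big)[\cH_{V_r}-\cH_{V_l}]\Big\},
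\]
where $\mathcal J_V=(P-P_V)(u_1-u_{V,1})-J\tau\cH_V$. We have $\int\varphi_j'[\rho]\,dx=1$, and the part containing $\fd$ vanishes as $j\to\infty$. So \eqref{eq:production} holds with $\Pi=\sup_{U\in K}(\mathcal J_{V_r}-\mathcal J_{V_l})$.

This settles non-physical fronts. It also settles contacts, across which $P_V$ and $u_V$ do not change. Along a rarefaction curve with characteristic speed $J$, we have
\[
d\mathsf s_V=0,\qquad dP_V=J\,du_{V,1},\qquad J\,dT_V=\partial_{\mathsf s}P(V)\,du_{V,1},\qquad J^2=-\partial_\tau P(V).
\]
Differentiating $\mathcal J_V$ in $V$ with $J$ frozen, and using \eqref{eq:ballistic}, we obtain
\[
d\mathcal J_V=-\big\{P-P_V-\partial_\tau P(V)(\tau-\tau_V)-\partial_{\mathsf s}P(V)(\mathsf s-\mathsf s_V)\big\}\,du_{V,1}\le0 .
\]
Indeed, $P=\tau^{-5/3}e^{2\mathsf s/3}$ is convex, and $u_{V,1}$ increases from left to right. The chosen $J$ differs from the characteristic speed along the curve by $O(|\varsigma|)$. Hence $\mathcal J_{V_r}-\mathcal J_{V_l}\le C\varsigma^2$.
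\end{proof}

\subsection{The Main Estimate}
We recall the properties of the front tracking algorithm \cite[Chapter~7]{Bressan}. Non-physical fronts are assigned to family $4$. Two fronts are \emph{approaching} if the left one has the larger family, or if they have the same family and at least one is a shock. An interaction replaces two adjacent approaching fronts by the output of an accurate or a simplified Riemann solver. Given a step function $\Psi_0$ of small variation and $\ell>0$, the parameters of the solvers can be chosen so that every sequence of interactions has the following properties.
\begin{itemize}
\item[(F1)] It is finite, and the total strength of the fronts stays below $C\,\mathrm{TV}(\Psi_0)$.
\item[(F2)] When fronts of strengths $\varsigma,\varsigma'$ interact, the signed strength of each family changes by $O(|\varsigma\varsigma'|)$. Glimm's potential $Q$, the sum of the products of the absolute strengths over approaching pairs, decreases by at least $|\varsigma\varsigma'|/2$.
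\item[(F3)] Each rarefaction front has strength at most $\ell^2$, and so do all non-physical fronts together.
\end{itemize}
The proofs of these facts use only the order of the fronts and not their speeds. This observation underlies the shifted schemes of \cite{CKrV,CFK}.

\begin{theorem}[Uniform Stability Estimate]\label{thm:main}
For every compact set $K$ of states there is $\delta_1>0$ with the following property. Let $U_0$ be as at the start of this section, with $\mathrm{TV}(U_0)\le\delta_1$, and let $f_0=\cM_{U_0}$. Then for all $\ep\in(0,1]$ and all $\tilde f\in\cX_K$,
\begin{equation}\label{eq:main}
\sup_{0\le t\le\cT}\|\tilde f(t)-\cM_{U^E(t)}\|_R\le C_*\sqrt{\cL(\tilde f)}+\omega(\ep).
\end{equation}
Here $C_*=C_*(K,w,R,\cT)$. The nondecreasing function $\omega$ depends only on $K,w,R,\cT,U_0$, and $\omega(\ep)\to0$ as $\ep\to0$.
\end{theorem}
\begin{proof}
We show that, for a sequence as in Subsection~\ref{sub:seq}, the left side of \eqref{eq:main} has upper limit at most $C\ell$ along a subsequence, with $C=C(K,w,R,\cT)$. This suffices. Indeed, the left side is always at most $C(1+\sqrt\cL)$, by \eqref{eq:source}. If it exceeded $C_*\sqrt\cL$ by a fixed amount along a sequence $\ep_n\to0$, with $C_*$ large, then we could assume $\cL(\tilde f_n)\to\ell_0^2\le1$. Taking $\ell$ slightly larger than $\ell_0$ would give a contradiction.

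\emph{Step 1: the comparison flow.} Choose a step function $\Psi_0$ with values in the range of $U_0$, equal to $U_0$ for $|x|>R$, such that $\|\Psi_0-U_0\|_{L^2}\le\ell$ and $\mathrm{TV}(\Psi_0)\le\delta_1$. Run the algorithm from $\Psi_0$, moving each front along a curve from Lemma~\ref{lem:fronts}. Non-physical fronts get a fixed mass flux larger than all the others. Whenever adjacent approaching fronts occupy the same point, we let them interact two at a time until no such pair remains. We then start new curves from that point. Two contacts that meet follow the same curve afterwards, and the same goes for two non-physical fronts.

For any other adjacent non-approaching pair, the right mass flux exceeds the left one by some $c'>0$. By \eqref{eq:massflux}, their distance $r$ in the mass coordinate satisfies
\[
\dot r\ge c'-C|r|^{1/2}\|S^\rho(t)\|_{L^2}\ge\frac{c'}2-\frac C{c'}\,|r|\,\|S^\rho(t)\|_{L^2}^2 .
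\]
So they do not meet at any later time. Only approaching fronts interact, and (F1)--(F3) hold. We obtain a piecewise constant function $\Psi$ on $[0,\cT]\times\R$ that is continuous in time with values in $L^1_{\rm loc}$. By \eqref{eq:massflux} and Gr\"onwall's inequality, its fronts remain in a bounded interval depending only on $K,w,R,\cT$.

\emph{Step 2: the weighted entropy.} Let $\Sigma(t,x)$ be the total strength of the $3$-shocks to the left of $x$ and the $1$-shocks to the right of $x$. Put
\[
A(t,x)=\exp\big(A_0(\Sigma(t,x)+C_1Q(t))\big).
\]
By (F2), $A$ does not increase at interactions if $C_1$ is large. For small $\delta_1$ we have $1\le A\le2$, and all fronts are weak enough for Lemma~\ref{lem:fronts}. Across each front, $A$ has exactly the ratio required in that lemma. Since \eqref{eq:mv} and \eqref{eq:production} are local statements, we obtain between meeting times
\begin{equation}\label{eq:global}
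\partial_t(A[\cH_\Psi])+\partial_x(A[\cG_\Psi])\le C[\cH_\Psi]+C\mathfrak e+\sum_iA_i\Pi_i\,\delta_{x=X_i(t)},\qquad1\le A_i\le2 .
\end{equation}
By \eqref{eq:mv}, each $[\cH_V]$ has one-sided weak-$*$ limits in time, and its jump at a time $t$ is at most $C\mathfrak e|_{\{t\}\times\R}$. As $\Psi$ is continuous in time and $A$ does not jump upward, \eqref{eq:global} also holds across the finitely many meeting times.

By \eqref{eq:short} with $t'=0$, the initial trace satisfies $\int[\cH_{\Psi_0}](0+)\,dx\le C\ell^2$. By (F1) and (F3), the productions of the fronts other than shocks add up to at most $C\ell^2$. We integrate \eqref{eq:global} over a shrinking interval that contains all fronts, and use $|\cG_V|\le C\cH_V$ at its ends. Gr\"onwall's inequality gives, for every $R'$ and almost every $t$,
\begin{equation}\label{eq:L2}
\int_{-R'}^{R'}[\cH_\Psi](t,x)\,dx+\int_0^\cT\sum_{\rm shocks}|\varsigma_i|(J_i-J_{0,i})^2\,dt\le C\ell^2 .
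\end{equation}

\emph{Step 3: comparison with the Euler flow.} Let $\mathsf x(t,\cdot)$ be the inverse of $\fm(t,\cdot)$. Let $\mathsf x^E(t,\cdot)$ be the inverse of the mass coordinate of $U^E$, normalized by $\mathsf x^E(0,0)=0$. Put $\Psi^L(t,y)=\Psi(t,\mathsf x(t,y))$ and $U^L(t,y)=U^E(t,\mathsf x^E(t,y))$. We use the error formula \cite[Theorem~2.9]{Bressan}, whose proof applies to absolutely continuous curves:
\[
\|\Psi^L(t)-\mathcal S_t\Psi^L(0)\|_{L^1}\le C\int_0^t\liminf_{\theta\downarrow0}\frac{\|\Psi^L(t'+\theta)-\mathcal S_\theta\Psi^L(t')\|_{L^1}}\theta\,dt' .
\]
The fronts of $\Psi^L$ have speeds $J_i+\fd(t,X_i)$. Comparing each front with the exact solution of its Riemann problem, and using (F3), we bound the integrand by
\[
C\Big(\sum_{\rm shocks}|\varsigma_i||J_i-J_{0,i}|+\|S^\rho(t')\|_{L^2}+\ell^2\Big).
\]
By \eqref{eq:L2} and the Cauchy--Schwarz inequality, its time integral is at most $C\ell$.

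The bound on the initial trace gives $|\mathsf x-\mathsf x^E|\le C\ell$ at $t=0$ on bounded intervals. Since $U_0$ has bounded variation, $\|\Psi^L(0)-U^L(0)\|_{L^1}\le C\ell$. The Lipschitz property of $\mathcal S_t$ now yields
\begin{equation}\label{eq:lagr}
\sup_t\|\Psi^L(t)-U^L(t)\|_{L^1}\le C\ell .
\end{equation}
Next, we have
\[
(\partial_y,\partial_t)\mathsf x=\Big(\frac1{[\rho]},\frac{[\rho u_1]-\fd}{[\rho]}\Big),\qquad(\partial_y,\partial_t)\mathsf x^E=\Big(\frac1{\rho^E},u_1^E\Big).
\]
On any fixed bounded $y$-interval, \eqref{eq:L2} and \eqref{eq:lagr} show that $\partial_y(\mathsf x-\mathsf x^E)$ is $O(\ell)$ in $L^\infty_tL^1_y$, and that $\partial_t(\mathsf x-\mathsf x^E)$ is $O(\ell)$ in $L^1_{t,y}$. The first bound controls the oscillation in $y$ and the second controls the mean. Hence $|\mathsf x-\mathsf x^E|\le C\ell$ there for all $t$. Since $U^E(t)$ has bounded variation, \eqref{eq:lagr} implies
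\begin{equation}\label{eq:eul}
\sup_t\|\Psi(t)-U^E(t)\|_{L^1(-R,R)}\le C\ell .
\end{equation}

\emph{Step 4: return to the approximations.} Let $t_n$ be a time at which the supremum in \eqref{eq:main} is attained for $\tilde f_n$. We may assume $t_n\to t_*$. Apply \eqref{eq:short} with the step function $\Psi(t_*)$ and $t=t_n$. If $t_*=0$, take $t'=0$. Otherwise average over $t'\in(t_*-2\theta,t_*-\theta)$, let $n\to\infty$ using Lemma~\ref{lem:limit} and \eqref{eq:L2}, and then let $\theta\to0$. In both cases $\limsup E_n(t_n)\le C\ell^2$, with $C$ independent of $\varphi$.

The integrand of $E_n$ is bounded, so we may let $\varphi$ increase to $\mathbf 1_{(-R,R)}$ almost everywhere. By \eqref{eq:pinsker} and \eqref{eq:source},
\[
\limsup_{n\to\infty}\|\tilde f_n(t_n)-\cM_{\Psi(t_*)}\|_R\le C\ell .
\]
Together with \eqref{eq:eul} and the continuity of $U^E$ in $L^1_{\rm loc}$, this completes the proof.
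\end{proof}

\begin{Remark}[On the rate]
The loss in Proposition~\ref{prop:example} remains $O(d^2+\ep)$ if $f_0$ is replaced by the Maxwellian of the sharp shock. Hence $\sqrt\cL$ in \eqref{eq:main} cannot be replaced by $o(\sqrt\cL)$.
\end{Remark}

We finally obtain a version of the convergence result of \cite{KSCL} that holds in all regimes at once.

\begin{corollary}[Convergence Uniform in the Knudsen Number]\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, there is a function $\tilde\omega$, independent of $\ep$ and tending to zero at zero, with the following property. For every $\ep>0$, every exact solution $f\in\cX_K$ of \eqref{eq:bgk} and every $\tilde f\in\cX_K$ with $\cL(\tilde f)\le e^{-1}$,
\[
\sup_{0\le t\le\cT}\|(f-\tilde f)(t)\|_R\le\tilde\omega(\cL(\tilde f)).
\]
Up to a constant, the same bound holds for the $L^1(-R,R)$ errors in mass, momentum and energy.
\end{corollary}
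\begin{proof}
Duhamel's formula and the Lipschitz dependence of the Maxwellian on the moments bound the left side by $Ce^{C\cT/\ep}\sqrt\cL$. The integrability needed here is checked as in Theorem~\ref{thm:shock}. This settles the case $\cL=0$. Otherwise let $\ep_0=|\log\cL|^{-1/2}$. For $\ep\ge\ep_0$ we get the bound $Ce^{C\cT/\ep_0}\sqrt\cL$. For $\ep\le\ep_0$, Theorem~\ref{thm:main} applied to both $f$ and $\tilde f$ gives $C_*\sqrt\cL+2\omega(\ep_0)$. Both bounds tend to zero with $\cL$. The last assertion follows from \eqref{eq:weight}.
\end{proof}

\section{Conclusion}

For planar data of small total variation, the weighted loss controls the distance to the entropy solution of the Euler system, up to a term that vanishes with the Knudsen number. The rate is optimal, the constant is independent of the Knudsen number, and the time interval may contain any number of shock formations and interactions. The only structural information required of the approximation is a pointwise bound on its moments.

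As in \cite{KSCL}, these are a posteriori statements. We do not prove that training reaches a small loss. Nor do we prove that exact solutions with general data stay in one space $\cX_K$ as $\ep\to0$; this is a hypothesis of Corollary~\ref{cor}, though not of Theorems~\ref{thm:shock} and~\ref{thm:main}. The function $\omega$ comes from compactness and is not explicit. Strong shocks, such as the one in the shock tube experiment of \cite{KSCL}, and nonplanar perturbations are not covered.

\appendix
\section{Construction of the shock profile}\label{app}

Weak profiles for the Boltzmann equation are constructed in \cite{CN,MZ}. We give a direct proof for the BGK model with the bounds needed above. It treats the long-wave limit through Fourier multipliers, as in \cite{FP}.

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
We use the variable $\xi=\delta x$, write $\partial=\partial_\xi$, and work in $\mathcal E=\{\zeta:\zeta/\varpi\in H^2(\R)\}$. This space is closed under products, and $|\zeta|+|\zeta'|\le C\varpi\|\zeta\|_{\mathcal E}$. A Fourier multiplier acts on $\mathcal E$ with norm bounded by a constant times the $C^4_b$ norm of its symbol. The first identity in \eqref{eq:profile} is
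\[
\mathcal F(W):=\int v_\sigma\psi\,(1+\delta v_\sigma\partial)^{-1}\big(M(W)-\mu\big)\,dv=0,
\]
and the second follows from it by differentiation.

\emph{Approximate solution.} Let $\vartheta=(1+e^\xi)^{-1}$, so that $p=\vartheta(1-\vartheta)=-\vartheta'$. Put $W^0=\vartheta W_-$. Then
\[
\mathcal F(W^0)=\int v_\sigma\psi\big(M(\vartheta W_-)-\mu\big)dv-\delta\int v_\sigma^2\psi\,(1+\delta v_\sigma\partial)^{-1}\partial M(W^0)\,dv .
\]
The first term, as a function of $\vartheta$, vanishes at $0$ and $1$. Expanding in $\delta$ gives
\[
\mathcal F(W^0)=\delta^2p\int\psi\Big(b(v_1-\lambda_0)\chi-\frac{b^2}2\chi\psi_0\Big)\mu\,dv+O(\delta^3)
\]
in $\mathcal E$, and likewise after differentiation. By \eqref{eq:constants}, the $\be$-component of the leading term vanishes.

\emph{The linear symbol.} Let
\[
\mathsf L(k)=\int\frac{(1+ik)v_\sigma}{1+ikv_\sigma}\,\psi\otimes\psi\,\mu\,dv=\int\Big(1+\frac{v_\sigma-1}{1+ikv_\sigma}\Big)\psi\otimes\psi\,\mu\,dv .
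\]
This matrix is smooth in $(k,\delta)$, and its $k$-derivatives are bounded. For $Z\in\mathbb C^5$,
\[
\Big|\operatorname{Im}\frac{\overline Z\cdot\mathsf L(k)Z}{1+ik}\Big|=|k|\int\frac{v_\sigma^2|\psi\cdot Z|^2}{1+k^2v_\sigma^2}\,\mu\,dv\ge\frac{c|k|}{1+k^2}|Z|^2 .
\]
So $\mathsf L^{-1}$ and its derivatives are bounded on $|k|\ge k_0$, for any $k_0>0$. At $(k,\delta)=(0,0)$ we have $\mathsf L=\operatorname{diag}(\lambda_j-\lambda_0)$, and nearby $\mathsf L_{00}=-(\delta+ik)+O(\delta^2+k^2)$. By Cramer's rule,
\[
\mathsf L^{-1}=-\frac{\be\otimes\be+O_1}{\delta+ik+O_2},
\]
where $O_j$ is smooth and vanishes to order $j$ at $(0,0)$. Near that point, the $j$-th $k$-derivative of $\mathsf L^{-1}+(\delta+ik)^{-1}\be\otimes\be$ is therefore $O((\delta+|k|)^{-j})$. Combining the two ranges and rescaling, we obtain
\begin{equation}\label{eq:symbol}
\delta\,\mathsf L(\delta k)^{-1}=-\frac{\be\otimes\be}{1+ik}+O(\delta)\qquad\text{in }C^4_b(\R).
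\end{equation}
We also have, in $C^4_b(\R)$,
\begin{equation}\label{eq:symbol2}
\frac1{1+ik}\Big(\frac{(1+i\delta k)v_\sigma}{1+i\delta kv_\sigma}-v_\sigma\Big)=\frac{i\delta k}{1+ik}\,\frac{v_\sigma(1-v_\sigma)}{1+i\delta kv_\sigma}=O\big(\delta(1+|v|)^6\big).
\end{equation}

\emph{The fixed point.} Write
\[
M(W^0+\delta\zeta)=M(W^0)+\delta\mu\,\zeta\cdot\psi+\delta^2\mu\,n_\delta(\zeta).
\]
As a $C^1$ map on the unit ball of $\mathcal E$,
\[
n_\delta(\zeta)=b\vartheta\psi_0\,\zeta\cdot\psi+\tfrac12(\zeta\cdot\psi)^2+O(\delta e^{|v|^2/4}).
\]
Apply the injective multiplier $\delta^{-1}(1+i\delta k)\mathsf L(\delta k)^{-1}$ to the equation $\mathcal F(W^0+\delta\zeta)=0$. By \eqref{eq:symbol} and \eqref{eq:symbol2}, it becomes
\[
\mathcal A\zeta=\tfrac12\be\,(1+\partial)^{-1}\!\int\chi(\zeta\cdot\psi)^2\mu\,dv+O(\delta),\qquad
\mathcal A\zeta=\zeta-\be\,(1+\partial)^{-1}\Big(b\vartheta\int\chi\psi_0\,\zeta\cdot\psi\,\mu\,dv\Big),
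\]
where the remainder is $O(\delta)$ in $C^1$ on the unit ball.

The operator $\mathcal A$ is triangular. Its only nontrivial diagonal entry is $\zeta_0\mapsto\zeta_0-(1+\partial)^{-1}(2\vartheta\zeta_0)$. Since $p'=(2\vartheta-1)p$, this entry has the right inverse
\[
G\mapsto G+p(\xi)\int_0^\xi\frac{2\vartheta G}p\,d\xi' .
\]
This is bounded on $\mathcal E$, because $p(\xi)/p(\xi')\le4e^{-|\xi-\xi'|}$ for $\xi'$ between $0$ and $\xi$. So $\mathcal A$ has a bounded right inverse, and the contraction principle gives a solution with $\|\zeta\|_{\mathcal E}\le C\delta$.

The function $\bar W(x)=(W^0+\delta\zeta)(\delta x)$ then satisfies \eqref{eq:profile}, and it satisfies \eqref{eq:profileest} for $y=0$. The general case follows from $|p'|\le C\varpi$ and $\varpi(\xi-y)\le C(1+|y|)^4\varpi(\xi)$.
\end{proof}

\end{document}
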